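# Ergodicity of Matching Pursuits over Large Random Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Mallat and Avellaneda explained the asymptotic behavior of matching pursuit by the hypothesis that its normalized residues follow an ergodic map, whose invariant measure they called dictionary noise. They proved this for one dictionary of three vectors in $\mathbf R^3$. We prove it for $K$ independent random atoms in $\mathbf R^N$, drawn from a density bounded above and below, for every fixed $N\ge4$ and with probability tending to one as $K\to\infty$. The pursuit then has a unique absolutely continuous invariant measure, it is mixing, and almost every signal has the same asymptotic decay rate. For uniformly distributed atoms we compute this rate up to a vanishing error. The proof requires $K$ to be at least exponential in $N$.

Repeating such a dictionary over orthogonal blocks gives dictionaries of linear size in arbitrarily high dimension. Their pursuits are ergodic up to the signs of the blocks, and the largest correlation of their noise with an atom decays like the inverse square root of the dimension. In dimension three the ergodic theorem fails with probability bounded away from zero.

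## 1 Introduction

A signal coder that works with a redundant dictionary must decide when further terms are no longer worth their cost. Let $g_1,\dots,g_K$ be unit vectors spanning $\mathbf R^N$, called atoms. A matching pursuit [14] starts from $R^0f=f$, selects the atom $g_j$ that maximizes $|\langle R^nf,g_j\rangle|$, and sets
$$R^{n+1}f=R^nf-\langle R^nf,g_j\rangle g_j .$$
The same iteration is the maximal residual relaxation method [1] applied to a homogeneous linear system. The residues tend to zero [9], and worst-case rates have been studied in detail [10]. Those results do not say whether a typical signal has a definite decay rate, or whether that rate depends on the signal.

Davis, Mallat and Avellaneda [6] proposed an answer. In their experiments the normalized residue forgets the signal and settles into a stationary process determined by the dictionary. They used this "dictionary noise" to define the coherent part of a signal and to obtain a stopping rule. Their account rests on the ergodicity of the renormalized pursuit. They proved it for three vectors at $60$ degrees in $\mathbf R^3$, through a conjugacy with a shift, and gave numerical evidence in higher dimensions. We know of no later proof for any other dictionary. The analysis in [16] changes the dictionary at each step, whereas here one dictionary is used forever.

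The theory of piecewise expanding maps [12] [18] [13] [7] does not apply directly. The renormalized pursuit is discontinuous, and it strongly contracts one direction when two consecutive atoms are very nearly orthogonal. This contraction can create attracting cycles.

We prove that the hypothesis of [6] nevertheless holds for most sufficiently large real dictionaries in each dimension $N\ge4$. Section 2 states the theorem. In section 3 we show that contraction cannot be sustained, so that every long orbit expands volume. In section 4 we represent the law of the residue exactly by a Markov chain of convex sets, and prove that this chain keeps returning to one fixed set. The plan of letting small pieces grow until they regenerate comes from the growth lemmas of billiard theory [4] and from Young's towers [19]. Convexity takes the place of the uniform hyperbolicity and distortion bounds used there. The study of optimization algorithms by renormalization goes back to [2]; see also [17].

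In section 5 we compute the law of the noise as $K\to\infty$. Section 6 treats block dictionaries, whose size is linear in the dimension. For them we prove the inverse square root scaling that [6] derived heuristically for the Dirac-Fourier dictionary. Section 7 shows that neither the condition $N\ge4$ nor the exceptional set of dictionaries can be removed. The Dirac-Fourier and Gabor dictionaries themselves are not covered by our results.

## 2 Renormalized Matching Pursuits

We define the map, state the main theorem, and collect the geometric properties of a random dictionary.

### 2.1 The Ergodic Theorem

Let $m=N-1$ and $c_{ij}=\langle g_i,g_j\rangle$, and let $P_j$ be the orthogonal projection on $g_j^\perp$. A *direction* is a unit vector up to sign. For $y\ne0$ put
$$\lambda(y)=\max_j|\langle y,g_j\rangle|/\|y\|,\qquad \rho(y)=\sqrt{1-\lambda(y)^2}=\|Ry\|/\|y\| .$$
The renormalized pursuit acts on directions by $Mx=Rx/\rho(x)$. Ties are broken by any fixed rule. After one step the direction lies in the set $X$ of directions orthogonal to some atom. Absolute continuity on $X$ refers to its $(m-1)$-dimensional surface measure.

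Suppose that the unit vector $x\perp g_i$ selects $g_j$. Then $\pm g_j=\lambda(x)x+\rho(x)x'$ with $x'$ a unit vector, so
$$|c_{ij}|\le\rho(x). \tag{1}$$
The map $P_j:g_i^\perp\to g_j^\perp$ has singular values $1,\dots,1,|c_{ij}|$. If no $c_{ij}$ vanishes, $M$ is therefore defined on all of $X$, preserves absolute continuity, and has Jacobian
$$J(x)=|c_{ij}|/\rho(x)^m. \tag{2}$$

**Theorem 2.1** *Fix $N\ge4$ and a probability density on the unit sphere of $\mathbf R^N$ that is bounded above and below by positive constants. Draw $K$ atoms independently from it. With probability tending to one as $K\to\infty$, the following statements hold.*

*(i) $M$ has exactly one absolutely continuous invariant probability $\mu$ on $X$. If $f$ is any random signal with a density, the law of the direction of $R^nf$ converges to $\mu$ in total variation. The convergence is exponentially fast for Gaussian white noise. The system $(M,\mu)$ is exact, hence mixing and ergodic.*

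*(ii) For each bounded Borel function $F$ of the direction and almost every $f\in\mathbf R^N$, the averages $\frac1n\sum_{t=1}^nF(R^tf)$ converge to $\int F\,d\mu$. In particular, for almost every $f$,*
$$\frac1n\sum_{t=1}^n\lambda(R^tf)\to\lambda_\infty=\int\lambda\,d\mu,\qquad-\frac1n\log\|R^nf\|\to d_\infty=-\int\log\rho\,d\mu .$$

*(iii) There are $\chi,C>0$, depending only on $N$, such that every orbit in $X$ satisfies*
$$\prod_{t=0}^{n-1}J(M^tx)\ge K^{\chi n-C}\qquad(n\ge1). \tag{3}$$

Statement (iii) is a uniform form of sensitive dependence: the derivative of $M^n$ grows exponentially wherever it exists. We prove (iii) in section 3, and (i) and (ii) in section 4.

### 2.2 Geometry of a Random Dictionary

Until section 7 we work under the hypotheses of Theorem 2.1, with $K$ large. "With high probability" means with probability tending to one as $K\to\infty$. Constants $c,C>0$ depend only on $N$ and on the bounds for the density. We write $A\lesssim B$ for $A\le(\log K)^CB$. Put
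$$h=K^{-1/m},\qquad r=h\log K .$$
An atom is *isolated* if its distance to $\pm g$ is at least $h^{17/16}$ for every other atom $g$. Almost surely any three atoms are linearly independent, so ties occur only on null sets.

**Lemma 2.1** *With high probability the dictionary has the following properties.*

*(D1) $\rho\le r$ everywhere.*

*(D2) For all orthonormal $e_1,\dots,e_m$ and all $a_1,\dots,a_m>0$, the number of atoms in the box $\{g:|\langle g,e_k\rangle|\le a_k\text{ for all }k\}$ is $\lesssim1+Ka_1\cdots a_m$.*

*(D3) $|c_{ij}|\ge K^{-3}$ for all $i,j$.*

*(D4) Given at most two atoms and a unit vector $e$ orthogonal to them, there is an isolated atom within $h^{1/2}$ of $e$ whose inner products with them have modulus at most $h^{9/8}$.*

Proof: A cap of radius $r/2$ is empty with probability at most $\exp(-c\log^mK)$. A union bound over a net gives (D1).

A box has probability at most $Ca_1\cdots a_m$. In (D2) we may assume $1/K\le a_k\le1$. After enlarging the widths by a constant factor, we may take them dyadic and take the frame from a $1/K$-net. Chernoff's bound for these polynomially many boxes gives (D2). Property (D3) fails with probability $O(K^2K^{-3})$.

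For (D4), condition on the given atoms and take $e$ from an $h^{1/2}/2$-net of the unit sphere orthogonal to them. The unit vectors within $h^{1/2}/2$ of $e$ that have the required inner products form a set of probability at least
$$c\,h^{9/4+(m-2)/2}\ge c\,h^{-1/4}/K.$$
Choose a subset $E$ of probability $h^{-1/20}/K$. It contains at least $h^{-1/20}/2$ atoms, except with probability smaller than any power of $K$.

Call two atoms close if, up to sign, their distance is below $h^{17/16}$. The expected number of close pairs with a member in $E$ is at most $Ch^{m/16-1/20}\le Ch^{1/8}$. For fixed $A$, the probability of $A$ disjoint such pairs is thus at most $(Ch^{1/8})^A$. By (D2), each atom is close to $\lesssim1$ others. If no atom of $E$ were isolated, we could therefore select $A$ disjoint such pairs. Take $A$ large and sum over the given atoms and the net. □

By (1), (2) and (D3), we have $\rho\ge K^{-3}$ and $K^{-3}\le J\le K^{3m}$ on $X$.

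## 3 Volume Expansion

A single step can contract volume by a factor of order $K$. We show that a random dictionary has too few nearly orthogonal configurations for an orbit to keep doing so.

### 3.1 Graphs of Nearly Orthogonal Atoms

Give the pair $\{i,j\}$ the *weight* $-\log_K|c_{ij}|$. The weight of a graph is the sum of the weights of its edges. A simple graph is *admissible* if it can be reduced to the empty graph or to a single cycle by two operations: deleting a vertex of degree at most one, and deleting a vertex of degree two whose neighbors are adjacent.

**Lemma 3.1** *Fix $L$. With high probability, every admissible graph on $v\le L+1$ atoms whose edges satisfy $|c_{ij}|\le1/4$ has weight at most $v+o(1)$.*

Proof: We claim that, for a fixed graph and numbers $a_e\le1/2$,
$$\mathbf P(|c_e|\le a_e\text{ for all edges }e)\le C_L\prod_ea_e. \tag{4}$$
We may assume that the atoms are uniform. A vertex with one constraint contributes a factor $Ca$. A vertex constrained against two vectors $x,y$ contributes $Caa'/\sin\angle(x,y)$. This is $O(aa')$ when $x$ and $y$ are adjacent, so only a cycle remains to be treated.

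Integrate out one vertex of the cycle, and then its neighbor $x$. The vertex $x$ has one remaining constraint $|\langle x,z\rangle|\le a''$, where possibly $z=y$. The spheres $\{\langle x,z\rangle=s\}$, $|s|\le1/2$, have dimension $N-2\ge2$. The integral of $1/\sin\angle(x,y)$ over them is therefore bounded uniformly in $y$. Thus $x$ contributes $Ca''$, and what remains is a path. This proves (4).

By (D3) it suffices to consider dyadic $a_e\in[K^{-3},1/2]$. There are at most $K^v$ choices of atoms. A union bound gives $\prod_e|c_e|\ge K^{-v}(\log K)^{-C_L}$. □

### 3.2 Proof of Theorem 2.1 (iii)

Let $x_0\perp g_{j_0}$, and let $j_1,j_2,\dots$ be the selected indices. With $u_t=\pm g_{j_t}$ we can write
$$x_{t-1}=\lambda_tu_t+\rho_tx_t,\qquad\lambda_t=\lambda(x_{t-1}),\quad\rho_t=\rho(x_{t-1})\le r.$$
Step $t$ has the *edge* $\{j_{t-1},j_t\}$, of weight $w_t$, and the *chord* $\{j_{t-1},j_{t+1}\}$. Let $c_t$ and $b_t$ be the moduli of the corresponding inner products. By (1), $c_t\le r$. Since $u_{t-1}\perp x_{t-1}$,
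$$\lambda_t\langle u_{t-1},u_t\rangle+\rho_t\lambda_{t+1}\langle u_{t-1},u_{t+1}\rangle+\rho_t\rho_{t+1}\langle u_{t-1},x_{t+1}\rangle=0. \tag{5}$$
Hence $b_t\le2(c_t/\rho_t+r)$ and $c_t/\rho_t\le2(b_t+r)$. In particular,
$$c_t\ge\rho_t/3\ \text{ if }j_{t+1}=j_{t-1},\qquad c_t\le4r^2\ \text{ if the chord is the edge of some step.} \tag{6}$$

The *gain* of step $t$ is $G_t=\log_K(c_t/\rho_t^m)$. In the case analysis below we omit terms $o(1)$, which are uniform over orbits. By (D1), $G_t\ge1-w_t$. Lemma 3.1, with $L=25m$, shows that a simple path of length at most $L$ has gain at least $-1$. It also shows that a triangle has gain at least $0$.

Call step $t$ *flat* if $c_t/\rho_t\le h^{1/4}$. The chord of a flat step has weight at least $1/(4m)$. A step that is not flat has gain at least $1-5/(4m)>1/2$.

Cut the itinerary into consecutive segments, each beginning at the last index of its predecessor. A segment $j_0,\dots,j_n$ ends at its first repetition $j_n=j_k$, or at $n=L$ if none has occurred. Consecutive indices differ, so $k\le n-2$. We show that a segment has gain at least $1/(4m)$, unless it is a triangle ($k=0$, $n=3$).

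*No repetition.* Suppose that $F$ of the first $L-1$ steps are flat. The path together with their chords is admissible, so the gain is at least $F/(4m)-1$. It is also at least $(L-1-F)/2-(F+1)$. The first bound is at least $1$ if $F\ge8m$, and the second is at least $1$ otherwise.

*Repetition with $k=n-2$.* Here $c_n=c_{n-1}\ge\rho_{n-1}/3$. The product of the last two Jacobians is at least $r^{2-2m}/9$. The earlier steps form a path, so the gain is at least $1-2/m\ge1/3$.

*Repetition with $k\le n-3$ and $n\ge4$.* The edges form a cycle with a possibly empty tail, on $n$ vertices. Let $T=\{1,\dots,n-1\}$ if the cycle has length at least four, and $T=\{1,\dots,k\}$ otherwise. For $t\in T$ the chord of step $t$ is a new edge, and adding it leaves the graph admissible. Indeed, we can delete the tail from its free end, and then delete $j_t$ if $t>k$.

If some step in $T$ is flat, Lemma 3.1 gives $\sum w_t\le n-1/(4m)$, as required. If none is flat, the gain is at least $(n-1)/2-1\ge1/2$ for a cycle of length at least four. It is at least $k/2\ge1/2$ for a cycle of length three.

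*Triangles.* It remains to show that three consecutive triangular segments
$$o,\ p_1,\ q_1,\ o,\ p_2,\ q_2,\ o,\ p_3,\ q_3,\ o$$
have total gain at least $1/5$. Suppose not. The total gain is the sum of the three quantities $3-(\text{weight of a triangle})$ and the nine quantities $-m\log_K\rho_t-1$. All are nonnegative. Hence each triangle has weight at least $14/5$, and each $\rho_t\ge h^{6/5+o(1)}$. This has two consequences.

First, $p_{i+1}\ne q_i$. Otherwise (6) would bound the inner product on $oq_i=op_{i+1}$ from below by $h^{6/5+o(1)}$ and from above by $4r^2$.

Second, an edge traversed in the same direction at steps $t$ and $t+3$ has weight at most $4/5$. Indeed, (6) gives $b_t=c_{t+2}\le4r^2$, while $|\langle u_{t-1},x_{t+1}\rangle|=\lambda_{t+2}$. The last term of (5) therefore dominates the middle one. So $c_t\ge\rho_t\rho_{t+1}/2$, and $w_t\le12/(5m)\le4/5$.

Now compare two consecutive triangles. If they coincide, they have the same orientation and weight at most $12/5$, which is too small. If they meet only at $o$, their total weight is at most $5<28/5$ by Lemma 3.1. So they share exactly one edge, and by the same lemma its weight is at least $28/5-4=8/5$. By the two consequences above, this edge must be $op_i=oq_{i+1}$. The second triangle then has two edges, $oq_2$ and $op_2$, of weight at least $8/5$. This contradicts the bound $3$ on its weight.

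Restoring the terms $o(1)$, any three consecutive segments have gain at least $1/(5m)$ and length at most $75m$. The leftover steps each have gain at least $-3$. This proves (3) with $\chi=1/(375m^2)$. □

## 4 Invariant Measure

We now fix a dictionary that satisfies (D1)–(D4) and (3). All probabilities in this section refer to the signal and to auxiliary random variables.

### 4.1 A Markov Chain of Convex Sections

The directions in $g_i^\perp$ that select $g_j$ are represented by the convex set
$$V_{ij}=\{x\in g_i^\perp:\ \langle x,g_j\rangle=1,\ |\langle x,g_k\rangle|\le1\text{ for all }k\}.$$
Its points satisfy $\|x\|\le2$ and $\|x-g_j\|=\|P_jx\|\le2\rho(x)\le2r$.

**Definition 4.1** *A state is a triple $s=(i,j,S)$, where $S\subset V_{ij}$ is compact and convex, with $(m-1)$-volume $|S|>0$. We write $\nu_s$ for the law of the direction of a uniform point of $S$, and $W(s)=P_j\,\mathrm{conv}(0,S)$. The body $B(s)$ is $W(s)$ rescaled so that its largest norm is one. The state $s_{ij}=(i,j,V_{ij})$ is called full.*

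Let $W\subset g_j^\perp$ be a convex body containing $0$. To *cut* $W$, draw $y$ uniformly in $W$, let $g_k$ be the atom it selects, and put
$$a=\langle y,g_k\rangle,\qquad S'=a^{-1}W\cap V_{jk},\qquad s'=(j,k,S').$$
By Fubini's theorem, given $(k,a)$, the point $y/a$ is uniform in $S'$. The law of $s'$ does not change if $W$ is rescaled. Our Markov chain moves from $s$ to the state obtained by cutting $W(s)$.

The chain runs alongside the pursuit. Suppose that $x_t$ is uniform in $S_t$, and let $U_t$ be independent with density $mu^{m-1}$ on $[0,1]$. Then $y=U_tP_jx_t$ is uniform in $W(s_t)$. Use this $y$ for the cut, and set $x_{t+1}=y/a$. Let $\mathcal F_t$ be generated by $s_0$ and the first $t$ pairs $(k,a)$. By induction, $x_t$ is uniform in $S_t$ given $\mathcal F_t$, and its direction is $M^tx_0$. Therefore
$$M^t_*\nu_{s_0}=\mathbf E\,\nu_{s_t}. \tag{7}$$

We use two consequences of convexity for a body in $\mathbf R^m$. The mean volume of its parallel hyperplane sections is at least $1/m$ times their maximum, by Brunn's concavity theorem. Likewise, the mean length of its parallel chords, taken over its projection, is at least $1/m$ times their maximum. If $B$ contains $0$ and a unit vector $e$, the first fact gives, for $y$ uniform in $B$,
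$$\mathbf P(\|y\|\le u)\le\mathbf P(|\langle y,e\rangle|\le u)\le2mu. \tag{8}$$

**Lemma 4.1** *In a cut, let $p$ be the probability of the pair $(k,\operatorname{sign}a)$ that occurs. There is a function $Z$ of $(k,a)$ such that $\mathbf P(Z\le z\mid k,\operatorname{sign}a)\le N\sqrt z$ and*
$$|S'|\ge Zp\,\mathrm{vol}(W)/(2|a|^m). \tag{9}$$
*With $\xi=Zp/(m2^{m+1})$, the chain satisfies*
$$|S_{t+1}|\ge\xi_t\,\mathrm{vol}\,B(s_t),\qquad|S_{t+1}|\ge\xi_tJ(x_t)|S_t|. \tag{10}$$
*Moreover, $\mathbf E\,\xi^{-q}\le CK^q$ for $0<q\le1/4$.*

Proof: Fix $k$ and take $a>0$; the other sign is the same. The corresponding part of $W$ is convex. Its section at level $a\in(0,a_1]$ has volume $A(a)=a^{m-1}|S'|$, where $a_1$ is the largest level. The integral $I=\int A$ is at least $p\,\mathrm{vol}(W)/2$. Put $Z=aA(a)/I$, which gives (9).

The level has density $A/I\le m/a_1$. If $Z\le z$, then $a\le\sqrt z\,a_1$ or $A(a)\le\sqrt z\,I/a_1$. These events have probabilities at most $m\sqrt z$ and $\sqrt z$.

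The first inequality in (10) is (9) for $B(s_t)$, where $|a|\le1$. The second follows from $\mathrm{vol}\,W(s_t)\ge|c_{ij}||S_t|/m$ and $|a|\le2\rho(x_t)$. Finally, $\mathbf E\,p^{-q}=\sum p^{1-q}\le(2K)^q$. □

### 4.2 Growth of the Sections

Inequality (10) weighs expansion against cutting. To estimate the cutting we distinguish three shapes. Put $\epsilon=\chi/(6m)$. A state is

- *narrow* if $\|y\wedge y'\|\le rK^\epsilon$ for all $y,y'\in B(s)$;
- *fat* if $B(s)$ contains a ball of radius $h^{1/3}$;
- *thin* if it is neither.

A fat state is not narrow.

**Lemma 4.2** *In a transition from $s=(i,j,S)$ to $s'=(j,k,S')$, the following statements hold except with probability $\lesssim K^{-\epsilon/4}$.*

*(a) If $s$ is narrow, then $\xi\gtrsim K^{-(2m+2)\epsilon}$.*

*(b) If $s$ is thin, then $\xi\gtrsim h^{-4/3}K^{-1-3\epsilon}$.*

*(c) If $s$ is not narrow, then $|c_{jk}|\ge hK^{-\epsilon}$ and $s'$ is not narrow.*

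Proof: Let $y$ be uniform in $B=B(s)$, and let $e\in B$ be a unit vector. By (8) and Lemma 4.1 we may assume that $\|y\|\ge K^{-\epsilon}$ and $Z\ge K^{-\epsilon}$. If the points with $\|y\|\ge K^{-\epsilon}$ select at most $n$ atoms, we may also assume that $p\ge K^{-\epsilon}/n$. Then $\xi\ge cK^{-2\epsilon}/n$.

In case (a) these atoms lie within $CrK^{2\epsilon}$ of the line through $e$. So $n\lesssim K^{2m\epsilon}$ by (D2).

In case (b) the body has width at most $Ch^{1/3}$, by John's theorem, and it contains $0$. The atoms thus satisfy $|\langle g_k,e'\rangle|\le Ch^{1/3}K^\epsilon$ for some unit vector $e'\perp g_j$. They also satisfy $|c_{jk}|\le r$. So $n\lesssim h^{4/3}K^{1+\epsilon}$.

In case (c) some point of $B$ is at distance more than $rK^\epsilon/2$ from the line through $e$. The triangle it forms with $0$ and $e$ has a chord of length at least $rK^\epsilon/8$ in a unit direction $v\perp e$. Decompose $B$ into chords parallel to $v$. The coordinate $\langle y,e\rangle$ is constant on each of them. By (8) and the bound on the mean chord length, the chord $I$ through $y$ satisfies
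$$|I|\ge rK^{\epsilon/2},\qquad|\langle y,e\rangle|\ge K^{-\epsilon/4},$$
except with probability $O(K^{-\epsilon/4})$. Fix such a chord, on which $y$ is uniform.

The directions of its points form an arc of length at most $|I|K^{\epsilon/4}$, in a plane orthogonal to $g_j$. By (D2) they select $\lesssim n_I=|I|K^{\epsilon/4}/r$ atoms. Of these, $\lesssim1+n_IK^{-\epsilon}$ have $|c_{jk}|<hK^{-\epsilon}$.

Each signed atom is selected on a subinterval of $I$. Two points of this subinterval satisfy
$$K^{-\epsilon/4}\|y-y'\|\le\|y\wedge y'\|\le2r,$$
so its length is at most $2rK^{\epsilon/4}$. The atoms with $|c_{jk}|<hK^{-\epsilon}$ therefore occupy a fraction $\lesssim K^{-\epsilon/4}$ of $I$. So do the points within $rK^{-\epsilon}$ of an end of their subinterval.

For any other $y$, both points $y\pm rK^{-\epsilon}v$ lie in $B$ and select the same signed atom as $y$. One of them, $y'$, has level $a'$ with $|a'|\ge|a|$. As $0\in B$, the section $S'$ contains both $x=y/a$ and $x'=y'/a'$. Then
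$$\|P_kx\wedge P_kx'\|\ge|c_{jk}|\,\|x\wedge x'\|\ge hrK^{-3\epsilon}.$$
The norms in $W(s')$ are at most $2r$, and $hrK^{-3\epsilon}/(4r^2)>rK^\epsilon$. Thus $s'$ is not narrow. □

**Proposition 4.1** *There are constants $\kappa\in(0,1/8]$ and $\eta>0$ such that, for every initial state,*
$$\mathbf P(\text{none of }s_0,\dots,s_{n-1}\text{ is fat})\le K^{C-\eta n}|S_0|^{-\kappa}. \tag{11}$$

Proof: Call a transition good if the conclusions of Lemma 4.2 hold, and bad otherwise. By (10), the bounds on $J$, and $|S_n|\le1$,
$$\prod_{t<n}\xi_tJ(x_{t+1})\le K^C/|S_0|. \tag{12}$$
We bound the left side from below on the event in (11).

A good transition from a thin state has $J(x_{t+1})\ge hK^{-\epsilon}r^{-m}$. Hence $\xi_tJ(x_{t+1})\gtrsim h^{-1/3}K^{-4\epsilon}$, and this product exceeds $K^{\chi/2}$.

On a maximal run of narrow states we apply (3). It supplies a factor $K^\chi$ per transition, at the cost of one factor $K^{-C}$ per run. A good transition in such a run has $\xi_tK^\chi\ge K^{\chi/2}$, by the choice of $\epsilon$. By Lemma 4.2 (c), every run that does not begin at time $0$ is preceded by a bad transition, to which we charge its cost.

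Put $\zeta_t=K^{\chi/2}$ for a good transition and $\zeta_t=\xi_tK^{-C_1}$ for a bad one, with $C_1$ a large constant. On the event in (11), inequality (12) gives $\prod_{t<n}\zeta_t\le K^C/|S_0|$. The variable $\zeta_t$ is $\mathcal F_{t+1}$-measurable. By Lemmas 4.1 and 4.2 and the Cauchy-Schwarz inequality,
$$\mathbf E[\zeta_t^{-\kappa}\mid\mathcal F_t]\le K^{-\kappa\chi/2}+K^{(C_1+1)\kappa-\epsilon/9}\le K^{-\eta}$$
when $\kappa$ and then $\eta$ are small enough. Markov's inequality for $\prod_{t<n}\zeta_t^{-\kappa}$ gives (11). □

### 4.3 Regeneration

Call an ordered pair $(j,k)$ *linked* if $g_k$ is isolated and $|c_{jk}|\le h^{9/8}$. All points of $\{x\perp g_j,\ \langle x,g_k\rangle=1\}$ within $h^{17/16}/4$ of $g_k$ are then interior to $V_{jk}$. In particular $s_{jk}$ is a state.

Fix $\tau>0$ independent of $K$. If $(j,k)$ is linked, $y\in g_k^\perp$ is nonzero, and $|\langle y,g_j\rangle|\ge\tau\|y\|/2$, then
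$$x=g_k-\frac{c_{jk}}{\langle y,g_j\rangle}\,y\quad\text{is interior to }V_{jk},\qquad P_kx=-\frac{c_{jk}}{\langle y,g_j\rangle}\,y. \tag{13}$$
Suppose that $(k,l)$ is also linked and $|c_{jl}|\ge\tau$. Then (13) applies to every $y\in V_{kl}$, and $\langle y,g_j\rangle$ has constant sign there. So $W(s_{jk})$ contains $aV_{kl}$ for all small $a$ of one sign. Consequently
$$s_{jk}\to s_{kl}\quad\text{has positive probability.} \tag{14}$$

By (D4) there are linked pairs of two isolated atoms. Let $s^*$ be the full state of any such pair.

**Lemma 4.3** *From the full state of any linked pair, the chain reaches $s^*$ with positive probability in exactly five steps, and also in exactly six. From any fat state it reaches $s^*$ in six steps with probability at least $p_0>0$, where $p_0$ depends only on the dictionary.*

Proof: Let $e_0,e_1,e_5,e_6$ be unit vectors with $|\langle e_0,e_1\rangle|,|\langle e_5,e_6\rangle|\le1/2$. Choose a unit vector $e_3$ outside $\mathrm{span}(e_0,e_1)$, $\mathrm{span}(e_5,e_6)$, $e_1^\perp$ and $e_5^\perp$. Put $E=\{e_1,e_3\}^\perp$ and $E'=\{e_3,e_5\}^\perp$. Then $e_0\not\perp E$ and $e_6\not\perp E'$. Also $E\cap E'\ne\{0\}$, because $N\ge4$. For generic unit vectors $e_2\in E$ and $e_4\in E'$, all five products $\langle e_{t-1},e_{t+1}\rangle$ are therefore nonzero.

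This persists under small changes of $e_0,e_1,e_3,e_5,e_6$. By compactness there is $\tau=\tau(N)>0$ for which the five products can be made at least $2\tau$ in modulus, even after $e_3$ is moved by at most $\tau$.

Take $e_0,e_1$ to be the starting pair and $e_5,e_6$ the pair of $s^*$. By (D4), replace $e_3$ by a nearby isolated atom. Then choose $e_2,e_4$ and replace them by the atoms that (D4) provides. All consecutive pairs are now linked, and (14) gives a path of five steps. Its first step ends at the full state of another linked pair, from which we can start again. This gives a path of six steps.

If $s=(i,j,S)$ is fat, $B(s)$ contains a ball of radius $h^{1/3}/2$ about some $y_0\ne0$. By (D4) there is a linked pair $(j,k)$ with $g_k$ within $h^{1/2}$ of $y_0/\|y_0\|$. Then $aV_{jk}\subset B(s)$ whenever $0\le a-\|y_0\|\le h^{1/3}/4$. So $s\to s_{jk}$ has probability at least $ch^{m/3}|V_{jk}|$. There are finitely many linked pairs, which gives $p_0$. □

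### 4.4 Proof of Theorem 2.1 (i) and (ii)

In this subsection $C_{\mathcal D}$ and $\theta<1$ may depend on the dictionary.

Make repeated trials, each of which consists of waiting for a fat state and then taking six steps. By (10) and the moment bound for $\xi$, the quantity $\mathbf E|S_6|^{-\kappa}$ is bounded uniformly over fat initial states. By (11), the times between the fat states of successive trials therefore have a uniform exponential moment. Each trial ends at $s^*$ with conditional probability at least $p_0$. Hence the first positive time $T$ at which the chain is at $s^*$ satisfies
$$\mathbf P_s(T>n)\le C_{\mathcal D}|S|^{-\kappa}\theta^n.$$

The return time to $s^*$ is aperiodic by Lemma 4.3. We use the geometric renewal theorem [15, Chapter 15]: if the return time to a state is aperiodic and has an exponential moment, then the chain started there converges exponentially fast in total variation to a stationary law $\pi$, which charges that state. Put $\mu=\int\nu_s\,d\pi(s)$. This measure is absolutely continuous. By (7) it is invariant, and
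$$\|M^n_*\nu_s-\mu\|_{TV}\le C_{\mathcal D}|S|^{-\kappa}\theta^n. \tag{15}$$

Finite mixtures of the $\nu_s$ are dense among the absolutely continuous probabilities on $X$, and $M_*$ does not increase total variation. Every such probability therefore converges to $\mu$. This gives uniqueness and exactness [11]. It applies to any signal with a density, since the direction of its first residue is absolutely continuous.

For white noise we may take $f$ uniform in the unit ball. Given the first atom $g_j$ and its coefficient $a$, the residue is uniform on the intersection of a ball centered at $0$ with $aQ_j$, where
$$Q_j=\{y\perp g_j:\ |\langle g_j+y,g_k\rangle|\le1\text{ for all }k\}.$$
The set $Q_j$ is a bounded neighborhood of $0$ in $g_j^\perp$. After rescaling to largest norm one, the intersection thus has volume at least $1/C_{\mathcal D}$. By (9), cutting it yields a state with $\mathbf E|S|^{-\kappa}<\infty$. Now (15) gives exponential convergence, and (i) is proved.

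For (ii), the set of directions with the correct average of $F$ is invariant, and it has $\mu$-measure one by Birkhoff's theorem. By (i), it contains the direction of $Rf$ for almost every $f$. Finally, take $F=\lambda$ and $F=-\log\rho$, which are bounded on $X$. □

## 5 The Law of Dictionary Noise

The stationary chain is nearly always fat. A fat body meets so many selection regions that their irregularities average out, and this determines the noise. Let
$$v_N=\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N+1)/2)}.$$
A uniform random line passes within $u$ of a given unit vector with probability $v_Nu^m(1+O(u^2))$.

**Theorem 5.1** *Fix $N\ge4$ and let the atoms be independent and uniform. As $K\to\infty$, the measure $\mu$ converges weakly, in probability, to the uniform law on directions. There is $c>0$ such that, with high probability,*
$$\sup_{t\ge0}\big|\mu\{v_NK\rho^m>t\}-e^{-t}\big|\le K^{-c}, \tag{16}$$
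$$d_\infty=\frac{\log(v_NK)+\gamma}{N-1}+O(K^{-c}),\qquad1-\lambda_\infty=\frac{\Gamma(1+2/m)+O(K^{-c})}{2\,(v_NK)^{2/m}}, \tag{17}$$
*where $\gamma$ is Euler's constant.*

Proof: In each $g_j^\perp$ fix a grid of cubes of side $h^{1/2}$, depending only on $g_j$. A *test cube* is a grid cube $Q$ on which $K^{-\epsilon}\le\|y\|\le1$. Let $\nu_Q$ be the law of the direction of a uniform point of $Q$.

An atom whose line passes within $r$ of one of these directions lies in a box $\Omega_Q$. This box has width $r$ along $g_j$ and width $Ch^{1/2}K^\epsilon$ in $m-1$ other directions. The expected number of atoms in $\Omega_Q$ is
$$\lesssim n_0=h^{-(m-1)/2}K^{m\epsilon},$$
and by (D2) so is the actual number.

*Fat states usually stay fat.* Let $s$ be fat and $y$ uniform in $B(s)$. Shrinking $B(s)$ toward the center of its ball shows that $y$ is within $Ch^{1/2}$ of the boundary with probability $O(h^{1/6})$. Together with (8), this shows that the law of $y$ is within $O(K^{-\epsilon})$ in total variation of a mixture of uniform laws on test cubes whose $h^{1/2}$-neighborhoods lie in $B(s)$.

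On such a cube the next state is full, since $\operatorname{diam}V_{jk}\le4r$. The atom $g_k$ occupies at most a fraction $Ch^{-(m-1)/2}|V_{jk}|$ of the cube. Summing over $\lesssim n_0$ atoms, we get
$$|S'|\ge h^{m-1}K^{-(m+1)\epsilon}$$
except with probability $\lesssim K^{-\epsilon}$. With Lemma 4.2 (c), this gives
$$\mathrm{vol}\,B(s')\ge\frac{|c_{jk}||S'|}{m(2r)^m}\gtrsim K^{-(m+2)\epsilon}.$$
A convex subset of the unit ball has inradius at least $c$ times its volume. So $s'$ is fat, except with probability $K^{-c}$.

By (10) and (11), the return time to the fat states, from a fat state, exceeds $n\ge1$ with probability at most $\min(K^{-c},K^{C-\eta n})$. Kac's formula [15, Chapter 10] bounds the stationary probability of not being fat by the sum of these numbers, which is $O(K^{-c})$. Now $\mu=M_*\mu$ is the law of the direction of a uniform point of $B(s)$, with $s$ drawn from $\pi$. Hence $\mu$ is within $O(K^{-c})$ of a mixture of the measures $\nu_Q$.

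*Averages over a test cube.* We now use the randomness of the atoms. Condition on $g_j$ and fix $Q$. Let $F(x)$ be either the indicator of $\{\rho(x)>u\}$, with $u\le r$, or $\phi(Mx)\mathbf 1_{\rho(x)\le r}$, with $\phi$ a fixed even spherical harmonic of positive degree.

The integral $\int F\,d\nu_Q$ ignores the atoms outside $\Omega_Q$. Moving one atom changes it by at most $\Delta=C(r/h^{1/2})^{m-1}$. Exposing the atoms one at a time therefore gives a martingale with increments at most $\Delta$ and total conditional variance
$$\sigma^2\lesssim\Delta^2n_0\lesssim hK^{m\epsilon}.$$
Freedman's inequality [8] bounds the probability of a deviation $z$ by $2\exp(-z^2/(2\sigma^2+2\Delta z))$. For $z=h^{1/4}$ this is smaller than any power of $K$. With high probability the deviation is thus at most $h^{1/4}$ for all test cubes and for all $u\le r$ such that $t=v_NKu^m$ is a multiple of $1/K$.

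The indicator has expectation $e^{-t}+O(K^{-c})$. Monotonicity in $u$ and (D1) give (16). Since $K^{-3}\le\rho\le r$ on $X$, integrating (16) gives (17), with a smaller $c$.

When $\rho(x)\le r$, the direction $Mx$ is within $O(r)$ of the direction of the component of the selected atom orthogonal to $x$. By symmetry, the latter is uniform in $x^\perp$. By the Funk-Hecke formula, the mean of $\phi$ over the unit sphere of $x^\perp$ is $\beta\phi(x)$, where $|\beta|<1$. Invariance gives $\int\phi\,d\mu=\beta\int\phi\,d\mu+o(1)$. So $\int\phi\,d\mu\to0$ for every such $\phi$, which is the weak convergence. □

## 6 Block Dictionaries

The dictionaries above are very large compared with their dimension. We now pass to high dimensions at fixed redundancy. Split $\mathbf R^{bN}$ into $b$ orthogonal copies of $\mathbf R^N$ and place the same dictionary in each. The result has $bK$ atoms, and the blocks compete for each step of the pursuit. We consider residues up to the sign of each block.

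**Theorem 6.1** *Under the hypotheses of Theorem 2.1, the following statements hold with high probability. For every $b\ge1$, the renormalized pursuit over the block dictionary has an ergodic invariant probability $\mu_b$. For each bounded Borel function, the time averages for almost every $f\in\mathbf R^{bN}$ converge to its integral against $\mu_b$. Almost every signal has decay rate $d_\infty/b$. As $b\to\infty$,*
$$\sqrt b\,\lambda\to\sqrt{2d_\infty}\quad\text{in }\mu_b\text{-probability and in mean.} \tag{18}$$

For Gaussian white noise, $\lambda$ has order $\sqrt{(\log b)/b}$. So (18) shows that the dictionary noise is flatter than white noise by the same logarithmic factor that was observed in [6].

The blocks interact only through the sizes of their coefficients. Within one block, consecutive coefficients have moduli in the ratio $e^{-\varphi(x)}$, where
$$\varphi(x)=\log\frac{\lambda(x)}{\rho(x)\lambda(Mx)}.$$
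The function $\varphi$ is bounded on $X$ and exceeds $1$, and $\int\varphi\,d\mu=d_\infty$. The next lemma prevents the blocks from locking in phase.

**Lemma 6.1** *If $\omega\ne0$ is real, there is no measurable $\psi$ with $|\psi|=1$ and $\psi\circ M=e^{i\omega\varphi}\psi$ $\mu$-almost everywhere.*

Proof: Suppose there is one, and put $\Psi(y)=\psi(y/\|y\|)(\lambda(y)\|y\|)^{i\omega}$. Then $\Psi(Ry)=\Psi(y)$ and $\Psi(ty)=|t|^{i\omega}\Psi(y)$. Let $(j,k)$ be a linked pair of isolated atoms, put $V=V_{jk}$, and start the chain at $s^*=s_{jk}$. Since $\pi$ charges $s^*$, these identities hold almost surely along the chain. On $V$ we have $\Psi=\psi$.

At a return time $t$, let $A_t:g_j^\perp\to g_j^\perp$ be the product of the projections used. Then
$$x_0=A_t^{-1}x_t/\ell_t(x_t),\qquad\ell_t(x)=\langle A_t^{-1}x,g_k\rangle.$$
This formula defines a projective map of $V$ into itself, which is the composition of the maps of the successive excursions. By (13) and (14), the excursion $s_{jk}\to s_{kj}\to s_{jk}$ has positive probability, and its map sends $V$ into its interior.

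Projective self-maps of $V$ do not increase the Hilbert metric, and one whose image is compact in the interior is a strict contraction [3]. The excursion above occurs infinitely often. The images of $V$ therefore shrink to a point, and $x_0$ is $\mathcal F_\infty$-measurable. By martingale convergence, along the return times,
$$\Big|\frac1{|V|}\int_V\psi\,|\ell_t|^{-i\omega}\Big|=\big|\mathbf E[\psi(x_0)\mid\mathcal F_t]\big|\to1.$$
Normalize $\ell_t$ to be positive on $V$ and of norm one, and take a subsequential limit $\ell$. It is positive in the interior of $V$, and $\psi$ is almost everywhere a constant multiple of $\ell^{i\omega}$ there.

Apply $\Psi\circ R=\Psi$ to the two-step excursion. As $\omega\ne0$, the form $\ell\circ P_jP_k$ is proportional to $\ell$. On $g_j^\perp$ the map $P_jP_k$ is symmetric, with eigenvalue $c_{jk}^2$ on $P_jg_k$ and eigenvalue $1$ on its orthogonal complement. A multiple of $P_jg_k$ is interior to $V$, so $\ell(P_jg_k)\ne0$. Hence $\ell$ is proportional to $\langle\cdot,g_k\rangle$, and $\psi$ is constant on $V$.

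By (13), $\Psi(y)$ is then a constant multiple of $|\langle y,g_j\rangle|^{i\omega}$ almost everywhere on the cone
$$\{y\perp g_k:\ |\langle y,g_j\rangle|\ge\|y\|/2\}.$$
By (D4) we can repeat the argument with the same $k$ and an isolated atom $g_{j'}$ at about $45$ degrees from $g_j$. The two cones overlap in an open set, on which $|\langle y,g_j\rangle/\langle y,g_{j'}\rangle|^{i\omega}$ would be constant. This is impossible. □

Proof of Theorem 6.1: Let $Y=\{(x,u):x\in X,\ 0\le u<\varphi(x)\}$, with the probability $d\mu\,du/d_\infty$. Its suspension semiflow increases $u$ at unit speed and identifies $(x,\varphi(x))$ with $(Mx,0)$. By ergodicity of $M$ and Lemma 6.1, it has no nonconstant eigenfunctions.

We use two standard facts [5], applied to the natural extension. A flow without nonconstant eigenfunctions is weakly mixing, so its $b$-fold product is ergodic. The first return map of an ergodic flow to a cross section is ergodic for the flux measure. We take the section $\Sigma\subset Y^b$ on which some $u_i$ vanishes. Under its normalized flux measure, a uniformly chosen block has $u_i=0$ and $x_i$ of law $\mu$, and the other blocks are independent with the law of $Y$.

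A point of $Y^b$ represents the signal whose $i$-th block is $e^{u_i}Rx_i/\lambda(x_i)$. The next coefficient in that block has modulus $e^{u_i-\varphi(x_i)}<1$. The flow dilates the signal until the largest of these reaches one, and then replaces that block by its residue. The return map to $\Sigma$ therefore projects onto the renormalized pursuit. We let $\mu_b$ be the image of the flux measure.

For a given bounded function, the points of $Y^b$ with the correct time average form an invariant set of full measure. Let $f$ be Gaussian, and run $n$ steps in each block separately. Let $x_i$ be the resulting direction and $u_i$ the logarithm of the modulus of the next coefficient. These pairs are independent, $u_i$ has a conditional density given $x_i$, and the law of $x_i$ tends to $\mu$ in total variation.

For any large integer $T$, flowing $(x_i,0)$ for the time $u_i+T$ in each factor gives a point that represents a multiple of a residue of $f$. This point lies in the invariant set with probability tending to one as $n\to\infty$. So almost every $f$ has the correct average.

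In flow time $T$ each block makes $T/d_\infty+o(T)$ steps, while the logarithm of the norm of the residue falls by $T+O(1)$. The decay rate is thus $d_\infty/b$.

Finally, by the invariance of $\mu$, the mean energy of a block on $Y$ is
$$\frac1{d_\infty}\int\frac{\rho^2}{\lambda^2}\,\frac{e^{2\varphi}-1}2\,d\mu=\frac1{2d_\infty}\int\Big(\frac1{\lambda^2\circ M}-\frac{\rho^2}{\lambda^2}\Big)d\mu=\frac1{2d_\infty}.$$
On $\Sigma$, the total energy divided by $b$ therefore tends to $1/(2d_\infty)$ in probability. The largest next coefficient tends to one in probability. Each block has energy at least $K^{-6}$, so $\sqrt b\,\lambda$ is bounded. This proves (18). □

## 7 Attracting Cycles

We show that the two qualifications in Theorem 2.1 are necessary. If a periodic orbit attracts an open set of signals, statement (i) of that theorem fails.

**Theorem 7.1** *For every $K\ge N\ge3$ there is a nonempty open set of dictionaries of $K$ atoms in $\mathbf R^N$ whose renormalized pursuit has a periodic orbit that attracts an open set of signals. For $N=3$ and independent uniform atoms, the probability of such an orbit stays bounded away from zero as $K\to\infty$.*

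Proof: Let $\delta$ be small. Take atoms $g_t$, indexed modulo $N$, with $\langle g_t,g_{t+1}\rangle=-\delta_t\in[-2\delta,-\delta]$ and all other pairs orthogonal. Starting from $y_0\perp g_0$, project cyclically:
$$y_t=P_ty_{t-1}=y_{t-1}-a_tg_t.$$
Both $y_t$ and $y_{t-N}$ are orthogonal to $g_t$. Hence
$$a_t=\delta_{t-1}a_{t-1}+\delta_ta_{t-N+1}\qquad(t\ge N). \tag{19}$$

The map $y_0\mapsto(a_1,\dots,a_{N-1})$ is an isomorphism. By (19), it conjugates one full cycle of projections to a primitive nonnegative matrix. The Perron-Frobenius theorem gives a simple dominant eigenvalue $\Lambda$, and a positive solution with $a_{t+N}=\Lambda a_t$.

Comparison with $\delta_t\equiv2\delta$ gives $\Lambda\le q^N$, where $q^{N-1}=2\delta(q^{N-2}+1)\le4\delta$. Also $a_t\ge\delta a_{t+1}/\Lambda$ by (19). So $a_{t+1}/a_t\le8\delta^{1/m}$. The direction of $y_t=\sum_{s>t}a_sg_s$ is therefore within $C\delta^{1/m}$ of $g_{t+1}$.

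If no other atom lies within $3C\delta^{1/m}$ of any $\pm g_t$, the pursuit follows this cycle without ties. Since $\Lambda$ is simple and dominant, the cycle attracts an open set of signals, and it persists under small perturbations of all the atoms. This proves the first statement.

For $N=3$ take $\delta=1/K$. A given triple has its three inner products in $[-2/K,-1/K]$ with probability of order $K^{-3}$. Given this, the other atoms avoid the required caps, of radius $O(K^{-1/2})$, with probability at least $c$. The number $Z$ of triples with both properties thus has $\mathbf EZ\ge c$.

Pairs of triples that share three, two, one or no atoms contribute respectively $O(K^3K^{-3})$, $O(K^4K^{-5})$, $O(K^5K^{-6})$ and $O(K^6K^{-6})$ to $\mathbf EZ^2$. Hence $\mathbf P(Z>0)\ge(\mathbf EZ)^2/\mathbf EZ^2\ge c$. □

## 8 Conclusion

In each dimension at least four, most sufficiently large random dictionaries have a well-defined dictionary noise. It governs the residues of almost every signal, so the asymptotic decay rate is a property of the dictionary alone. For block dictionaries built from them, the noise exists in arbitrarily high dimension at fixed redundancy, and its largest correlation with an atom follows an inverse square root law.

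Ergodicity is not a property of all dictionaries. A nearly orthonormal basis can trap the pursuit, and in dimension three such a basis occurs by chance with probability bounded away from zero.

Our proof needs the atoms to cover the sphere of a block finely. It leaves open the ergodicity of unstructured random dictionaries of polynomial size, and the behavior of the Dirac-Fourier dictionary, including the value $\lambda_\infty\approx2/\sqrt N$ predicted in [6].
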